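# The Limits of Feature Clustering for Parallel Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-greedy coordinate descent splits the features into $B$ blocks and updates the best feature of several blocks at once. Scherrer et al. (2012b) showed that this is safe when a block spectral radius $\rho_{\rm block}$ is small, and proposed clustering the features to make it small. We determine how much clustering can achieve. For the Lasso, their condition is exact on every design and partition: updating all blocks converges for all problem data if and only if $\rho_{\rm block}<2$. Among designs with spectral radius at most $\rho$ and at least $\rho\ln B$ features, the worst-case value of $\rho_{\rm block}$ under the *best* balanced clustering is

$$\Theta\Big(\min\Big\{B,\ \frac{B}{\ln B}\ln\Big(1+\frac{\rho\ln B}{B}\Big)\Big\}\Big).$$

The upper bound comes from a hashing algorithm. We also construct a design on which, under every balanced clustering, three greedy threads diverge. With exact line search, $B$ greedy threads can be no faster than one, while $B$ threads choosing at random obtain a linear speedup.

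## 1 Introduction

We study parallel algorithms for the Lasso,

$$\min_w\ f(w)=\tfrac12\|y-Xw\|^2+\lambda\|w\|_1 ,\tag{1}$$

where $\lambda\ge0$ and the design $X\in\mathbb R^{n\times p}$ has unit columns $x_1,\dots,x_p$, called features. We write $\rho(X)=\|X\|^2$ for the spectral radius of $X^TX$.

The Shotgun algorithm of Bradley et al. (2011) updates random coordinates simultaneously, and tolerates on the order of $p/\rho(X)$ updates per round. The thread-greedy algorithm of Scherrer et al. (2012a) lets each thread update the best feature in its own block. Its authors asked under what conditions it converges. Scherrer et al. (2012b) placed both methods in the block-greedy family, gave a sufficient condition in terms of $\rho_{\rm block}$, and proposed a clustering heuristic.

Later work used partitions to make serial greedy selection cheaper (Fang et al., 2021) and added locks to prevent interference among greedy workers (Moreau and Gramfort, 2019). Tight limits on parallelism are known for asynchronous random selection (Cheung et al., 2018). For the best balanced clustering, however, we know of no general bounds beyond the elementary ones that every balanced partition satisfies:

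$$\frac{B\rho(X)}{2p}\le\rho_{\rm block}\le\min\{B,\rho(X)\}.\tag{2}$$

Our first contribution is a converse to the block-greedy analysis. For thread-greedy, the condition on $\rho_{\rm block}$ is necessary on each individual design. When blocks are sampled, exceeding the condition by a large factor makes the expected loss grow factorially.

Second, we find the worst-case value of the best clustering up to absolute constants. When $\rho$ is well below $B/\ln B$, there are sparse designs of every size $p\ge B$ on which no balanced clustering improves the upper bound in (2) by even one percent. When $\rho=B$ and $p\ge B\ln B$, a gain of order $\ln B/\ln\ln B$ is always available, and this is optimal.

Finally, we show that line search does not remove the obstruction. Greedy selection can lose the entire parallel speedup under every balanced clustering.

The closest relative of our upper bound is the covariance loss theorem of Boedihardjo et al. (2021) and Jain et al. (2022). It splits unit vectors into $B$ classes whose average within-class covariance has Frobenius norm $O(1/\sqrt{\ln B})$. That theorem controls averages over a class, whereas greedy selection picks extreme members. Our proofs use several existing tools, credited where they appear.

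## 2 Block-Greedy Coordinate Descent

Partition the features into blocks $J_1,\dots,J_B$. The partition is *balanced* if block sizes differ by at most one, in which case they lie between $p/(2B)$ and $2p/B$. Balance matters because a round lasts as long as the scan of the largest block.

The algorithm starts at $w=0$ and has a step size $\gamma\in(0,1]$. The original method is $\gamma=1$. Given the residual $r=y-Xw$, feature $j$ proposes the increment $\eta_j$ that minimizes $-\langle x_j,r\rangle\eta+\eta^2/(2\gamma)+\lambda|w_j+\eta|$. Thus

$$\eta_j=\gamma\big(\langle x_j,r\rangle-\nu_j\big),\qquad \nu_j\in\lambda\,\partial|w_j+\eta_j|,\qquad|\nu_j|\le\lambda.\tag{3}$$

Each block nominates a feature with the largest $|\eta_j|$, breaking ties arbitrarily. Then $P$ uniformly chosen blocks add their increments to $w$. The case $P=B$ is thread-greedy, $B=p$ is Shotgun, and $B=1$ is serial greedy coordinate descent. We write $r_t$ for the residual after $t$ rounds.

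A *transversal* $T$ contains at most one feature from each block, and $\rho_{\rm block}=\max_T\|X_T\|^2$. Exchanging two maxima gives

$$\rho_{\rm block}=\max_{\|u\|=1}N(u)^2,\qquad\text{where}\quad N(u)^2=\sum_b\max_{j\in J_b}\langle x_j,u\rangle^2 .$$

The function $N$ is a seminorm, and $\|X_T^Tu\|\le N(u)$ for every transversal. The lower bound in (2) follows from $\|X^Tu\|^2\le N(u)^2\max_b|J_b|$.

## 3 Convergence Analysis

For $\gamma=1$, the sufficient condition of Scherrer et al. (2012b) is

$$\epsilon=\frac{(P-1)(\rho_{\rm block}-1)}{B-1}<1 .$$

One might hope that greedy selection avoids the worst transversal, making this condition pessimistic. For a suitable response, it selects a worst transversal in every round.

**Theorem 1.** *Fix a design, a partition and $\gamma$. Thread-greedy satisfies $f(w_t)\to\min f$ for all $y$ and all $\lambda\ge0$ if and only if $\gamma\rho_{\rm block}<2$. Moreover, if $\gamma N(y)^2>2\|y\|^2$, then $\|r_t\|$ grows geometrically for all sufficiently small $\lambda\ge0$.*

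*Proof.* Let $T$ be the nominated features and $\eta\in\mathbb R^B$ their increments.

Sufficiency uses the descent calculation of Scherrer et al. By (3), a round decreases $f$ by at least $(1/\gamma-\rho_{\rm block}/2)\|\eta\|^2$, so all proposed increments tend to zero. If $\lambda=0$, this says $X^Tr_t\to0$. If $\lambda>0$, the iterates are bounded and every limit point is a minimizer. In both cases $f(w_t)\to\min f$.

For necessity, take $\lambda=0$ and let $y$ be a unit vector maximizing $N$. Then $\|X_T^Ty\|^2=N(y)^2=\rho_{\rm block}$, so $y$ is a top eigenvector of $X_TX_T^T$. In particular $\min f=0$. The next residual is $(1-\gamma\rho_{\rm block})y$, and by homogeneity $r_t=(1-\gamma\rho_{\rm block})^ty$. This tends to zero only if $\gamma\rho_{\rm block}<2$.

The last claim is a perturbed form of the monotonicity of the nonlinear power method (Boyd, 1974). Choose $h>2$ with $\gamma N(y)^2>h\|y\|^2$, and put

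$$W(r)=N(r)-\sqrt{h/\gamma}\,\|r\|,\qquad\sigma=\lambda\sqrt B .$$

Suppose $W(r)>2\sigma$. By (3) and the greedy choice,

$$\|\eta/\gamma-X_T^Tr\|\le\sigma,\qquad\|\eta\|/\gamma\ge N(r)-\sigma>0 .$$

Set $v=X_T\eta/\|\eta\|$ and $\xi=\langle r,v\rangle$. Then $\big|\xi-\|\eta\|/\gamma\big|\le\sigma$, so $\xi\ge N(r)-2\sigma>\sqrt{h/\gamma}\,\|r\|$. By Cauchy–Schwarz, $H=\gamma\|v\|^2$ exceeds $h$.

The new residual $r'=r-\|\eta\|v$ is within $\gamma\sigma\sqrt B$ of $\tilde r=(I-\gamma vv^T)r$. Since $H>2$,

$$\|\tilde r\|\le(H-1)\|r\|,\qquad N(\tilde r)\ge|\langle\tilde r,v\rangle|=(H-1)\xi .$$

Hence $W(\tilde r)\ge(h-1)(W(r)-2\sigma)$. As $W$ is Lipschitz, $W(r')\ge(h-1)W(r)-K\lambda$ for some $K\ge2(h-1)\sqrt B$ depending only on $B,h,\gamma$.

With $W^*=K\lambda/(h-2)\ge2\sigma$, this reads $W(r')-W^*\ge(h-1)(W(r)-W^*)$. For small $\lambda$ we have $W(y)>W^*$. By induction $W(r_t)$ grows geometrically, and $\sqrt B\,\|r_t\|\ge W(r_t)$. ∎

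Now let $P\le B$. For $\gamma=1$, the quantity $h$ below satisfies $\epsilon\le h\le\epsilon+1$.

**Theorem 2.** *Let $\lambda=0$ and $h=\gamma P\rho_{\rm block}/B$. If $K\ge1$ is an integer with $h\ge2K+1$, then some $y\ne0$ has*

$$\mathbb E\|r_K\|^2\ge\frac{(2K)!}{2K+1}\,\|y\|^2 .$$

*Proof.* Put $s=P/B$ and $g=X_T^Tr$, so that $\|g\|=N(r)$. Two given blocks are both sampled with probability at most $s^2$. Expanding the square and using $\gamma\le1$ gives

$$\mathbb E\|r'\|^2\le\|r\|^2-\gamma s\|g\|^2+\gamma^2s^2\|X_Tg\|^2 .\tag{4}$$

Define $\phi(r)=\gamma sN(r)^2$ and $V_\theta(r)=\phi(r)-\theta\|r\|^2$. Suppose $\theta\ge2$ and $V_\theta(r)>0$. Let $v=X_Tg/\|g\|$ and $H=\gamma s\|v\|^2$. Since $\langle r,v\rangle=N(r)$, we have $H\ge\phi(r)/\|r\|^2>\theta$.

Inequality (4) says $\mathbb E\|r'\|^2\le\|r\|^2+(H-1)\phi(r)$. Also $\mathbb E\phi(r')\ge\gamma s\langle\mathbb Er',v\rangle^2=(H-1)^2\phi(r)$. Therefore

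$$\begin{aligned}\mathbb EV_{\theta-2}(r')&\ge\phi(r)(H-1)(H-\theta+1)-(\theta-2)\|r\|^2\\&\ge\phi(r)(H-1)(H-\theta)\ \ge\ \theta(\theta-1)V_\theta(r).\end{aligned}$$

So the positive parts satisfy $\mathbb EV^+_{\theta-2}(r')\ge\theta(\theta-1)V^+_\theta(r)$ for every $r$.

Start from a unit maximizer $y$ of $N$, and apply this with $\theta=2K,2K-2,\dots,2$. We obtain $\mathbb E\phi(r_K)\ge(2K)!\,(h-2K)$. Finally, $\phi(r_K)\le h\|r_K\|^2$ and $1-2K/h\ge1/(2K+1)$. ∎

Thus $B/\rho_{\rm block}$ is, up to a constant, the number of undamped updates that a partition supports.

## 4 Feature Clustering

It remains to find how small $\rho_{\rm block}$ can be made. For $B\ge2$ and $\rho\ge1$, let

$$L=\ln B,\qquad\psi(B,\rho)=\min\Big\{B,\ \frac BL\ln\Big(1+\frac{\rho L}B\Big)\Big\}.$$

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3.** *Let $B\ge2$ and $\rho\ge1$.*

**(a)** *Every design with $p\ge B$ and $\rho(X)\le\rho$ has a balanced partition into $B$ blocks with*
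$$\rho_{\rm block}\le C\big(\psi(B,\rho)+B\rho/p\big).$$

**(b)** *There is a design with $\rho(X)\le\rho$ and $p\ge\max\{B,\rho L\}$ on which every partition into blocks of size at most $2p/B$ has $\rho_{\rm block}\ge c\,\psi(B,\rho)$.*

**(c)** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $\rho\le c_\delta B/L$, then for every $p\ge B$ there is a design with $\rho(X)=\rho$ on which every partition into blocks of size at most $2p/B$ has $\rho_{\rm block}\ge(1-\delta)\rho$.*

The term $B\rho/p$ is unavoidable by (2). When $p\ge\max\{B,\rho L\}$, it is at most $\min\{\rho,B/L\}=O(\psi)$, so (a) and (b) match. Table 1 shows the resulting regimes.

| Spectral radius | Any partition, by (2) | Best clustering, worst case |
|---|---|---|
| $\rho\le B/\ln B$ | $\rho$ | $\Theta(\rho)$ |
| $\rho=B$ | $B$ | $\Theta(B\ln\ln B/\ln B)$ |
| $\rho=B^{1+a}$, $\frac{\ln\ln B}{\ln B}\le a\le1$ | $B$ | $\Theta(aB)$ |
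| $\rho\ge B^2$ | $B$ | $\Theta(B)$ |

*Table 1: Bounds on $\rho_{\rm block}$ for large $B$.*

Theorems 1 and 3(c) give a sharp threshold.

**Corollary 4.** *Let $\gamma=1$. If $\rho(X)<2$, thread-greedy converges under every partition. For each $\rho>2$, all $B\ge B_0(\rho)$ and all $p\ge B$, there is a design with $\rho(X)=\rho$ on which, under every balanced partition, it diverges for some $y$ and all small $\lambda$.*

On such a design with $\rho=2.02$, Shotgun satisfies $\epsilon<1$ while updating 98% of all coordinates in each round.

### 4.1 Clustering Algorithm

We first prove Theorem 3(a). If $\rho\le B/L$, if $\rho\ge B^2$, or if $B$ is bounded by an absolute constant, any balanced partition works by (2). So assume that $B$ is large and $B/L<\rho<B^2$.

Algorithm 1 uses the random hyperplane hash of Charikar (2002). It draws independent hashes for different groups of blocks, which provides the concentration needed below. It takes $O(\mathrm{nnz}(X)\ln B)$ arithmetic operations, where $\mathrm{nnz}$ counts nonzero entries.

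> **Algorithm 1: Clustering by hashing and sorting**
>
> 1. Fix balanced block sizes. Divide the blocks into at most $\lceil\sqrt B\rceil$ groups of at most $\lceil\sqrt B\rceil$ blocks. Give each group the required number of features, arbitrarily.
> 2. Independently for each group, draw $\ell=\lceil\frac14\log_2B\rceil$ standard Gaussian vectors $g_1,\dots,g_\ell$.
> 3. Give feature $j$ the code $(\operatorname{sign}\langle g_i,x_j\rangle)_{i\le\ell}$, using the vectors of its group.
> 4. Sort each group by code, and cut the sorted list into blocks of the fixed sizes.

**Proposition 5.** *There is a number $\mu$ with $B/L\le\mu\le C(\psi(B,\rho)+B\rho/p)$ such that every fixed unit vector $u$ satisfies*

$$\Pr\big[N(u)^2\ge2\mu\big]\le\exp\big(-\sqrt B/(4L^2)\big).$$

*Proof.* Let $a_j=\langle x_j,u\rangle$. We use the estimator from one-bit compressed sensing (Plan and Vershynin, 2013):

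$$\hat a_j=\frac{\sqrt{\pi/2}}{\ell}\sum_{i=1}^\ell\operatorname{sign}\langle g_i,x_j\rangle\,\langle g_i,u\rangle,\qquad e_j=a_j-\hat a_j .$$

It averages $\ell\ge L/3$ independent variables with mean $a_j$ and bounded subgaussian norm. Hence $\mathbb E\exp(\kappa Le_j^2)\le2$ for an absolute constant $\kappa>0$, and in particular $\mathbb Ee_j^2\le1/(\kappa L)$.

Call a block *pure* if all its features have the same code. Each group has fewer than $2^\ell$ impure blocks, so these contribute at most $4B^{3/4}$ to $N(u)^2$ in total.

In a pure block $J$, all the $\hat a_j$ equal one number $\hat a$. Therefore

$$\hat a^2\le\frac2{|J|}\sum_{i\in J}(a_i^2+e_i^2),\qquad a_j^2\le2\hat a^2+2e_j^2\quad(j\in J).$$

Let $A=\{j:a_j^2>1/L\}$. Since $\sum_ja_j^2\le\rho$, we have $|A|\le\rho L$. Using $|J|\ge p/(2B)$,

$$\max_{j\in J}a_j^2\le\frac1L+\frac{8B}p\sum_{i\in J}(a_i^2+e_i^2)+\frac2{\kappa L}\ln\Big(1+\sum_{j\in J\cap A}\exp(\kappa Le_j^2)\Big).$$

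Sum the right side over all blocks. Apply concavity of the logarithm to the average over blocks, and then to the expectation. This gives

$$\mathbb EN(u)^2\le4B^{3/4}+\frac BL+\frac{8B\rho}p+\frac{8B}{\kappa L}+\frac{2B}{\kappa L}\ln\Big(1+\frac{2\rho L}B\Big).$$

Define $\mu$ to be the right side. It satisfies the stated bounds because $B/L<\rho<B^2$.

Finally, $N(u)^2$ is a sum of at most $2\sqrt B$ independent terms, one per group, each in $[0,2\sqrt B]$. Hoeffding's inequality bounds the probability by $\exp(-2\mu^2/(8B^{3/2}))$, and $\mu\ge B/L$. ∎

To pass from one $u$ to all $u$, we use Maurey's sampling argument (see Vershynin, 2018). A *test vector* from a set of features is a nonzero signed sum of $\lceil L\rceil$ of them, with repetition allowed, scaled to unit length.

**Proposition 6.** *If $|T|\le B$ and $\sigma=\|X_T\|^2\ge B/L$, then some test vector $u$ from $T$ has $\|X_T^Tu\|^2\ge\sigma/2$.*

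*Proof.* Let $\alpha$ be a unit top eigenvector of $X_T^TX_T$. Let $Z$ be the average of $\lceil L\rceil$ independent vectors, each equal to $\|\alpha\|_1\operatorname{sign}(\alpha_j)x_j$ with probability $|\alpha_j|/\|\alpha\|_1$. Then $\mathbb EZ=X_T\alpha\ne0$, and

$$\mathbb E\|Z\|^2\le\sigma+B/L\le2\sigma,\qquad\mathbb E\|X_T^TZ\|^2\ge\|X_T^TX_T\alpha\|^2=\sigma^2 .$$

So some nonzero outcome satisfies $\|X_T^TZ\|^2\ge\frac\sigma2\|Z\|^2$. ∎

There are at most $(2p)^{\lceil L\rceil}$ test vectors. If $\ln p\le B^{1/3}$, Proposition 5 shows that all of them satisfy $N(u)^2<2\mu$ with probability $1-o(1)$. Proposition 6 then gives $\rho_{\rm block}\le4\mu$ for the output of Algorithm 1. For larger $p$, a small repair step is needed. It is given in the supplementary material and completes the proof of (a).

### 4.2 Lower Bounds

We use the signing theorem of Marcus et al. (2015): every finite graph has a $\pm1$ edge signing whose largest adjacency eigenvalue is at most the spectral radius of its universal cover. For a bipartite graph with degrees at most $k\ge2$ and $d\ge2$ on its two sides, the cover lies in the $(k,d)$-biregular tree. So its biadjacency matrix has a signing of norm at most $\sqrt k+\sqrt d$.

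*Proof of Theorem 3(c).* We prove the bound with $4\delta$ in place of $\delta$, for $\delta<1/4$. Put

$$k=\lceil\delta^{-1}\ln(5B)\rceil,\qquad d=k\lceil2\rho/\delta^2\rceil,\qquad s_0=2p/B,\qquad q=\lceil e^2s_0/\delta\rceil\le\frac{16p}{\delta B}.$$

If $c_\delta$ is small enough, then $d\le\delta^2B/16$.

We begin with the standard random construction of a lossless expander (see Capalbo et al., 2002). Take $k$ layers of $q$ buckets. Each feature chooses a uniform bucket in each layer, independently.

For a set of $s\le s_0$ features, expose its $ks$ choices in turn. Each repeats an earlier bucket with conditional probability at most $s/q$. By the Chernoff bound, at least $\delta ks$ repeats occur with probability at most $(s/(es_0))^{\delta ks}$. The sum over all such sets is at most

$$\sum_{1\le s\le s_0}\Big[\frac{ep}s\Big(\frac s{es_0}\Big)^{\delta k}\Big]^s\le\sum_{s\ge1}\Big[\frac{eB}2e^{-\delta k}\Big]^s\le\sum_{s\ge1}(e/10)^s<1 .$$

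Fix an outcome in which every set $J$ with $|J|\le s_0$ touches at least $(1-\delta)k|J|$ buckets.

Split each bucket into as few *rows* of at most $d$ features as possible, a device used by Guruswami et al. (2010). Splitting preserves expansion, and the number of rows is

$$n\le kp/d+kq\le(1+\delta)kp/d .$$

Sign the row–feature incidence matrix as above and divide it by $\sqrt k$. The result $X_0$ has unit columns. Its spectral radius $\rho_0$ satisfies

$$\rho<\frac d{(1+\delta)k}\le\frac pn\le\rho_0\le\big(\sqrt{d/k}+1\big)^2\le(1+\delta)^2\frac dk .$$

Now take any partition into blocks of size at most $s_0$. Summing over the standard basis vectors $\mathbf e_i$ of $\mathbb R^n$,

$$n\,\rho_{\rm block}\ge\sum_iN(\mathbf e_i)^2=\frac1k\sum_b\#\{\text{rows touched by }J_b\}\ge(1-\delta)p .$$

Hence $\rho_{\rm block}\ge(1-\delta)(1+\delta)^{-3}\rho_0\ge(1-4\delta)\rho_0$.

To obtain spectral radius exactly $\rho$, stack $\sqrt\theta X_0$ on $\sqrt{1-\theta}\,I_p$, where $\theta=(\rho-1)/(\rho_0-1)$. This applies the map $z\mapsto1-\theta+\theta z$ to both $\rho_0$ and $\rho_{\rm block}$, which preserves the last inequality. ∎

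*Proof of Theorem 3(b).* Suppose first that $\rho\le B/L$, and note that $\psi\le\rho$. Let $c_0\le1$ be the constant of (c) for $\delta=1/2$. If $c_0\rho\ge1$, apply (c) with spectral radius $c_0\rho$ and large $p$. Otherwise, take a large identity matrix.

Now suppose $\rho>B/L$. Let $R=\lfloor\rho\rfloor$, and let $n$ be a power of two between $64\ln(eB\rho)$ and $128\ln(eB\rho)$. Take

$$X=[D_1U,\dots,D_RU],$$

where $U$ is an orthogonal $n\times n$ Hadamard matrix and the $D_i$ are independent random diagonal sign matrices. Then $\rho(X)=R$ and $p=nR\ge32\rho L\ge B$.

An inner product between columns of different bases is an average of $n$ independent signs, so it exceeds $1/2$ with probability at most $e^{-n/8}$. Since $n\ge128$,

$$p^2e^{-n/8}=\big(n^2e^{-3n/32}\big)\big(R^2e^{-n/32}\big)<1 .$$

We may therefore fix signs for which distinct features are at distance at least one.

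For such a set $J$ and a standard Gaussian vector $g$, Sudakov's inequality states that $\mathbb E\max_{j\in J}\langle g,x_j\rangle\ge c\sqrt{\ln|J|}$ (Vershynin, 2018). Including singletons, this gives $\mathbb E\max_{j\in J}\langle g,x_j\rangle^2\ge c\ln(1+|J|)$. Since $\ln(1+s)/s$ is decreasing and all blocks have size at most $2p/B$,

$$n\,\rho_{\rm block}\ge\mathbb EN(g)^2\ge c\sum_b\ln(1+|J_b|)\ge\frac{cB}2\ln\Big(1+\frac{2p}B\Big).$$

Thus $\rho_{\rm block}\ge cB\ln(1+\rho L/B)/\ln(eB\rho)$. If $\rho\le B^2$, the denominator is at most $5L$. If $\rho>B^2$, both logarithms are of order $\ln\rho$. In either case $\rho_{\rm block}\ge c\,\psi$. ∎

## 5 Parallel Speedup

A line search prevents divergence, so we now ask whether it restores the speedup. Let $\lambda=0$ and $\gamma=1$. Call a run of thread-greedy *safeguarded* if, after each round's nominations, it moves to any weight vector with two properties:

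- It is supported on the features nominated so far.
- Its loss is at most the largest of the $B$ losses obtained by applying one nominated increment alone.

This includes averaging the increments, exact line search along their sum, and refitting all nominated features by least squares.

**Theorem 7.** *Let $B\ge2$, let $q\ge2B$ be an integer, and let $0<\delta\le1/50$. There are a design with $\rho(X)=p/q$ and a random response $y$ in its column space with the following properties.*

**(a)** *For every value of $y$, Shotgun with $B$ updates per round has $\mathbb E\|r_t\|^2\le\frac34\|y\|^2$ at $t=\lceil q/B\rceil$.*

**(b)** *Every balanced partition into $B$ blocks has $\rho_{\rm block}\ge(1-\delta)B$.*

**(c)** *For every such partition, with probability at least $1-\delta$ over $y$, the residuals of every safeguarded run are within $\delta$ of those of serial greedy coordinate descent for all $t\le q$. In particular, $\|r_t\|^2>\frac34\|y\|^2$ for all $t\le q/20$.*

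So thread-greedy needs $\Omega(B)$ times as many rounds as Shotgun with the same number of threads. By (b) and Theorem 1, the unsafeguarded algorithm can diverge already at $B=3$, however large $q$ is.

*Proof.* Index the features by words $\omega\in[q]^k$ and the rows by $[k]\times[q]$, and set

$$x_\omega=k^{-1/2}\sum_{i=1}^k\mathbf e_{(i,\omega_i)} .$$

Then $\langle x_\omega,x_{\omega'}\rangle=1-d(\omega,\omega')$, where $d$ is the fraction of positions at which the words differ. The normalized all-ones vector $u$ is a positive eigenvector of the nonnegative matrix $XX^T$, with eigenvalue $p/q$. Hence $\rho(X)=p/q$.

Draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $[q]$. For $t\in[q]$, let $\omega^t=(\pi_i(t))_{i\le k}$, $z_t=x_{\omega^t}$ and $a_t=2-t/q$. Each $\omega^t$ is a uniform word, and the $z_t$ have disjoint supports. Define

$$y_t=\sum_{s>t}a_sz_s,\qquad y=y_0 .$$

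For $t<q$ and every word $\omega$, comparing positions one at a time gives

$$a_{t+1}\big(1-d(\omega,\omega^{t+1})\big)\le\langle x_\omega,y_t\rangle\le a_{t+1}-d(\omega,\omega^{t+1})/q .\tag{5}$$

So serial greedy coordinate descent chooses $z_1,z_2,\dots$ in order, and its residuals are the $y_t$.

*(a)* Put $\tau=B/q\le1/2$. By (4), a Shotgun round decreases $\|r\|^2$ in expectation by at least

$$\frac Bp(1-\tau)\|X^Tr\|^2\ge\tau(1-\tau)\langle r,u\rangle^2 .$$

Also $\mathbb E\langle r_t,u\rangle=(1-\tau)^t\langle y,u\rangle$. By Jensen's inequality, the total expected decrease in $\lceil1/\tau\rceil$ rounds is at least

$$\frac{1-\tau}{2-\tau}\,(1-e^{-2})\,\langle y,u\rangle^2 .$$

Since all $a_t$ lie in $[1,2]$, we have $\langle y,u\rangle^2=(\sum_ta_t)^2/q\ge\frac89\|y\|^2$. The decrease is thus at least $\frac8{27}(1-e^{-2})\|y\|^2>\frac14\|y\|^2$.

*(b)* Fix $B$ and $q$, and let $k\to\infty$. All $o(1)$ terms below are uniform over partitions and runs.

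Let $\Delta$ be the distance from a uniform word to a given block. McDiarmid's inequality (1989) bounds each of $\Pr[\Delta\ge\mathbb E\Delta+s]$ and $\Pr[\Delta\le\mathbb E\Delta-s]$ by $e^{-2ks^2}$. As $\Pr[\Delta=0]\ge1/(2B)$, the second bound gives $\mathbb E\Delta\le\sqrt{\ln(2B)/(2k)}$.

The first bound now shows that, with probability $1-o(1)$, every block contains a word within $k^{-1/4}$ of each $\omega^t$. Assume this event. Then $N(z_1)^2\ge(1-o(1))B$, which proves (b).

*(c)* We show by induction on $t\le q$ that $\|r_t-y_t\|=o(1)$, and that the words nominated in round $t$ are within $o(1)$ of $\omega^t$. The case $t=0$ is immediate.

Suppose the claim holds through round $t<q$. By (5), each block has a feature whose inner product with $r_t$ is at least $a_{t+1}-o(1)$. By (5) again, its nominated word must be within $o(1)$ of $\omega^{t+1}$. The nominated feature is therefore $z_{t+1}+o(1)$, and its increment is $a_{t+1}+o(1)$. Any one increment alone produces the residual $y_{t+1}+o(1)$, so the safeguard gives

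$$\|r_{t+1}\|\le\|y_{t+1}\|+o(1).\tag{6}$$

Let $E$ be the set of rows in the support of $y_{t+1}$ on which every feature nominated so far vanishes. There are at most $qB$ such features, and each meets that support in $o(k)$ rows. The entries of $y$ are at most $2/\sqrt k$, so the restriction of $y_{t+1}$ to $E$ is $y_{t+1}+o(1)$.

On $E$ we have $r_{t+1}=y=y_{t+1}$. By (6) and Pythagoras, the rest of $r_{t+1}$ has norm $o(1)$. This completes the induction.

Finally, $\|y\|^2\ge q$, so $\|y_t\|^2\ge\|y\|^2-4t\ge0.8\|y\|^2$ for $t\le q/20$. An error of norm at most $1/50$ leaves $\|r_t\|^2>\frac34\|y\|^2$. ∎

## 6 Conclusion

The block spectral radius is the exact stability parameter of thread-greedy for the Lasso, and the worst-case value of its optimum over balanced clusterings is $\Theta(\psi(B,\rho))$. Any larger benefit from clustering must come from structure in the data beyond its spectral radius.

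Several questions remain. When $\rho$ is much larger than $B/\ln B$, our extremal designs have $p=\Theta(\rho\ln(B\rho))$. For arbitrarily large $p$ in that range, Theorem 3(c) gives only $\Omega(B/\ln B)$, leaving a logarithmic gap. Theorem 2 proves a large transient rather than divergence. Theorem 7 uses a very large design and fixes the partition before the response is drawn. It would be useful to know whether a design of polynomial size can behave the same way.

## References

M. Boedihardjo, T. Strohmer and R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. Preprint, 2021.

D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.

J. Bradley, A. Kyrola, D. Bickson and C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. *ICML*, 2011.

M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

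M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

Y. K. Cheung, R. Cole and Y. Tao. Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism. arXiv:1811.05087, 2018.

H. Fang, G. Fang, T. Yu and P. Li. Efficient greedy coordinate descent via variable partitioning. *UAI*, 2021.

V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.

V. Jain, A. Sah and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.

A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

T. Moreau and A. Gramfort. Distributed convolutional dictionary learning (DiCoDiLe): pattern discovery in large images and signals. arXiv:1901.09235, 2019.

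Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory*, 2013.

C. Scherrer, M. Halappanavar, A. Tewari and D. Haglin. Scaling up coordinate descent algorithms for large $\ell_1$ regularization problems. *ICML*, 2012a.

C. Scherrer, A. Tewari, M. Halappanavar and D. Haglin. Feature clustering for accelerating parallel coordinate descent. *NIPS*, 2012b. arXiv:1212.4174.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Supplementary Material

### A Complete clustering analysis for arbitrarily many features

We finish the proof of Theorem 3(a), keeping the assumptions and notation of Section 4.1. The idea is that a large transversal norm can be detected in a neighborhood whose size does not depend on $p$.

**Neighborhoods.** Join features $i$ and $j$ when $|\langle x_i,x_j\rangle|>1/L$. Since $\sum_j\langle x_i,x_j\rangle^2\le\rho$, each feature has at most $\rho L^2\le B^2L^2$ neighbors, counting itself. Let $A_i$ be the set of features within $t=\lceil\log_2B\rceil$ steps of $i$. Then $|A_i|\le e^{O(L^2)}$, so there are at most $e^{O(L^3)}$ test vectors from $A_i$. These vectors depend only on $X$.

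Run Algorithm 1, and call $i$ *bad* if some test vector $u$ from $A_i$ has $N(u)^2\ge2\mu$. By Proposition 5, this has probability at most

$$\exp\big(O(L^3)-\sqrt B/(4L^2)\big)\le1/B$$

for large $B$. Fix an outcome in which the set $D$ of bad features has size at most $p/B$.

**Transversals that avoid $D$.** Let $T$ be such a transversal, with Gram matrix $M$. Form $\tilde M$ by setting to zero the entries of absolute value at most $1/L$. Every principal submatrix of $M-\tilde M$ has norm at most $B/L\le\mu$.

Since $\operatorname{tr}\tilde M^{2t}\ge\|\tilde M\|^{2t}$, some $i\in T$ satisfies

$$\|\tilde M^t\mathbf e_i\|^2\ge\|\tilde M\|^{2t}/B .$$

Walks of length $t$ from $i$ within $T$ stay in $T'=T\cap A_i$. Hence $\|\tilde M^t\mathbf e_i\|\le\|\tilde M_{T'}\|^t$, where $\tilde M_{T'}$ is the principal submatrix on $T'$. It follows that

$$\|\tilde M\|\le B^{1/(2t)}\|\tilde M_{T'}\|\le\sqrt2\,\|\tilde M_{T'}\| .$$

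The feature $i$ is not bad, so Proposition 6 gives $\|M_{T'}\|\le4\mu$. Therefore

$$\|M\|\le\mu+\sqrt2\,(4\mu+\mu)\le9\mu .$$

**Restoring balance.** The nonempty sets among $D,\ J_1\setminus D,\dots,J_B\setminus D$ form a partition with block spectral radius at most $1+9\mu$, since $D$ contributes at most one to $N(u)^2$ for unit $u$. List these sets consecutively, and cut the list into $B$ balanced blocks.

Each listed set has at most $\lceil p/B\rceil$ members, so it meets at most two new blocks. The maximum of $\langle x_j,u\rangle^2$ over a new block is at most the sum of the maxima over the listed sets that meet it. Thus the new partition satisfies

$$\rho_{\rm block}\le2(1+9\mu)\le C\big(\psi(B,\rho)+B\rho/p\big).\qquad∎$$
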